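# Sharp Bounds on the Value of Adaptivity in Inspection Games with Heterogeneous Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a zero-sum game in which an adversary hides items of different damage values under submodular capacity constraints, and an inspector maximizes the expected value seized. Detection may be imperfect and may depend on the location and the inspection resource, but it is independent across items and does not depend on their identities. We compare static inspection schedules with sequential policies that react to every seizure. When the damage values are known, adaptivity increases the value of the game by a factor of at most 4, and at most 2 if the values are equal. Both constants are optimal: 4 under a budget on expected cost, and 2 already under a hard limit on the number of inspections. The bounds follow from a construction that, without knowing the inspector's resources, turns any hiding strategy into one that is statically equivalent and resists all sequential policies. For identical items placed in distinct locations, such a construction with constant 2 exists exactly for matroids. In the game of McCann and Dahan with $n$ locations, every adversary equilibrium strategy of polynomial support can be exploited by a factor $\Omega(\sqrt n/\log n)$ on some instances. With private damage values, the worst-case gain from adaptivity in that game is $\Theta(\log n)$.

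**Key words:** Strategic inspection; search games; adaptivity gap; heterogeneous resources; matroids

**Subject classifications:** Military: search/surveillance; Games/group decisions: noncooperative

## 1. Introduction

### 1.1. Motivation

A seizure removes contraband, and it also carries information. It suggests how the rest of a shipment was divided and which locations still deserve attention. An empty container is informative too. An agency that deploys its teams one after another can use this information to redirect them.

The inspection games that can be solved at scale leave this possibility out. In the models of Dziubiński and Roy (2018), Bahamondes and Dahan (2024), and McCann and Dahan (2025), the inspector fixes all inspections before seeing any outcome. A hiding strategy then matters only through the expected damage value at each location, which makes these games tractable. Against a sequential inspector, the whole joint distribution of the hidden items matters, and inspection strategies become decision trees.

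McCann and Dahan (2025) name belief updating and overlapping coverage among the features missing from their model. If these features could multiply seizures by a large factor, then static equilibria would be a poor guide to deployment and acquisition. We therefore ask: *How much can an inspector gain by adapting to seizures, against an adversary who anticipates it?*

### 1.2. Contributions

Our positive results assume that capacities are submodular, that items stay in place during the inspection, and that detection is independent across items and does not depend on their identities.

– We show that every hiding strategy can be replaced by one with the same expected damage values and the following property: any sequential policy seizes at most four times what its own inspection plan would seize if replayed against a fresh allocation (Theorem 1). One replacement works for all detection technologies and all constraints on the inspector.

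– We deduce that adaptivity is worth at most a factor of 4 when the damage values are known, and 2 when they are also equal (Theorem 2). This covers repeated and overlapping inspections, location-specific detection, routing constraints, and private inspector types. The constant 4 is optimal when budgets on expected cost are allowed, and 2 is optimal even without them.

– We show that the choice among static equilibria matters. On some instances of the game of McCann and Dahan, every hiding strategy of polynomial support concedes $\Omega(\sqrt n/\log n)$ times the static value to a sequential inspector (Proposition 1). For known damage values, we give an exact static equilibrium of that game that concedes at most twice this value and can be sampled in quadratic time (Corollary 1).

– For identical items in distinct locations, we prove that the replacement property with constant 2 characterizes matroids (Theorem 3). The gain from adaptivity is unbounded if capacities need not be submodular, or if detection may depend on the item (Proposition 4).

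– With private damage values, we bound the sequential value by four times the static value of an inspector who is told those values. In the game of McCann and Dahan, the worst-case gain from adaptivity then lies between $H_{n-1}$ and $2H_n$, where $H_n$ is the $n$-th harmonic number (Theorem 4).

### 1.3. Related Work

The closest model is that of McCann and Dahan (2025), who solve the static game with heterogeneous resources, additive capacities, and one inspection per location. Bahamondes and Dahan (2024) solve a static game with identical items and location-specific detection.

Sequential games with several hidden objects have been solved in special cases. When the searcher minimizes the cost of finding all objects, detection is perfect, and opening a box reveals its contents, adaptivity is worthless (Lidbetter 2013). Lidbetter and Lin (2019) and Kleiner (2026) solve cases in which a box must be searched repeatedly. The survey of Lidbetter (2025) notes how little is known about several objects, particularly under imperfect detection. Those games minimize search cost, whereas ours maximizes the value seized with limited resources. We know of no earlier constant bound on the value of adaptivity in capacitated inspection games.

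In stochastic probing, the hidden state is drawn from a given product distribution. Bradac et al. (2019) prove that the adaptivity gap is exactly 2 for monotone submodular rewards. The comparison of a policy with a replay of its own random path comes from Gupta et al. (2016), and the one-item case of our Proposition 2 is close to the stem lemma of Gupta et al. (2017). Without independence the gap can be linear in the number of elements (Asadpour and Nazerzadeh 2016). Capacities force our adversary to correlate the items, so the task is to design correlations that cannot be exploited. On the defender's side of security games, Xu et al. (2015, 2017) observed that strategies with equal marginals can leak very different amounts of information, and proposed entropy maximization as a remedy.

We use three existing tools. The first is the principal partition of a matroid (see Fujishige 1980). The second consists of the Wachspress coordinates of a point in a polytope (Warren 1996) and the matrix of Izmestiev (2010), whose relation is explained by Winter (2024). The third is the method of exchangeable pairs (Stein 1986).

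## 2. Problem Description

Write $[k]=\{1,\dots,k\}$, and $y(S)=\sum_{s\in S}y_s$ for a vector $y$.

**Allocations.** An adversary hides $m$ items with damage values $v_1\ge\dots\ge v_m\ge0$ in locations $L=[n]$. Capacities are given by a nondecreasing submodular function $f:2^L\to\mathbb Z_{\ge0}$ with $f(\emptyset)=0$ and $f(L)\ge m$. The set of allocations is
$$\mathcal A_A=\{\psi:[m]\to L \;:\; |\psi^{-1}(S)|\le f(S)\ \text{ for all } S\subseteq L\}.$$
This includes additive capacities, nested limits on containers, vessels and ports, and limits imposed by a capacitated supply network. For a distribution $\sigma$ on $\mathcal A_A$, let $\xi_\ell(\sigma)$ be the expected total damage value at location $\ell$.

**Detection.** The inspector has a finite set $O$ of *operations*. An operation may stand for the use of one resource at one place and time, and it may cover several locations. Each item at location $\ell$ independently draws a *detection set* $\omega\subseteq O$ from a distribution $\nu_\ell$. It is seized by the first operation performed that belongs to $\omega$.

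A *plan* $\varphi$ is a sequence of distinct operations. It detects an item at $\ell$ with probability
$$\zeta_\ell(\varphi)=\mathbb P_{\omega\sim\nu_\ell}(\varphi\text{ meets }\omega).$$
For instance, independent detection rates $d_{o\ell}$ give $\zeta_\ell(\varphi)=1-\prod_{o\in\varphi}(1-d_{o\ell})$.

**Inspection strategies.** We are given an arbitrary family $\mathcal A_I$ of feasible plans, costs $\gamma(\varphi)\ge0$, and a budget $\hat\gamma\ge 0$. The family encodes hard constraints. The budget applies in expectation, as is natural when an annual budget funds many deployments. Setting $\gamma=0$ removes it.

A *static strategy* is a distribution on $\mathcal A_I$ of expected cost at most $\hat\gamma$. We assume that one exists. The payoff of a plan against $\sigma$ is
$$u(\varphi,\sigma)=\sum_{\ell\in L}\zeta_\ell(\varphi)\,\xi_\ell(\sigma).$$

A *policy* chooses the next operation, or stops, using private randomness and past observations. After each operation it observes the identity, value, and location of each item just seized. Let $\Phi$ be the plan it executes and $Y$ the total value it seizes. The policy is *admissible* if, against every allocation of every adversary type, $\Phi\in\mathcal A_I$ almost surely and $\mathbb E[\gamma(\Phi)]\le\hat\gamma$.

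**Types and values.** Each player privately draws a type from a finite set. The draws are independent and their distributions are common knowledge. The adversary's type $\theta_A$ specifies the damage values. The inspector's type $\theta_I$ specifies $\nu$, $\mathcal A_I$, $\gamma$ and $\hat\gamma$. We consider three values:

- $V^{\rm st}$, when the inspector uses static strategies;
- $V^{\rm seq}$, when the inspector uses admissible policies;
- $V^{\rm inf}$, when the inspector uses static strategies and $\theta_A$ is publicly announced.

These values exist by the minimax theorem, since all strategy sets are polytopes of mixtures of finitely many deterministic strategies. Clearly $V^{\rm st}\le V^{\rm seq}$. We say that the *damage values are known* if there is one adversary type. In that case $V^{\rm inf}=V^{\rm st}$.

**The assignment model.** We give this name to the setting of McCann and Dahan (2025). Here $f(S)=\sum_{\ell\in S}c_\ell$ with $c_1\ge\dots\ge c_n\ge1$, and $m=f(L)$. Inspector type $\theta_I$ has $n$ resources with rates $d^{\theta_I}_1\ge\dots\ge d^{\theta_I}_n$. Operation $(i,\ell)$ detects each item at $\ell$ with probability $d_i^{\theta_I}$ and detects nothing elsewhere. A feasible plan uses each resource and each location exactly once, in any order, and $\gamma=0$. Items of value zero and resources of rate zero are allowed.

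## 3. Construction and Analysis of Robust Equilibrium Strategies

### 3.1. Preliminary Analysis

Strategies that are interchangeable in the static game can behave differently against a policy.

EXAMPLE 1. Take the assignment model with four unit capacities, values $(1,1,0,0)$, and rates $(1,1,0,0)$. The static value is 1. Hiding the two valuable items in $\{1,2\}$ or in $\{3,4\}$ with equal probabilities is an equilibrium strategy. However, inspecting location 1 reveals the chosen pair, so a policy seizes $3/2$ in expectation. Against a uniformly random allocation, every admissible policy seizes 1. △

The loss grows with the size of the system, and no strategy of small support avoids it.

**PROPOSITION 1.** *Let $k$ be even and let $\lambda$ be an integer with $1\le\lambda\le k/5$. Consider the assignment model with $n=k^2$ unit capacities, $k$ items of value 1, and $5k\lambda$ resources of rate 1, all other values and rates being zero. Then $V^{\rm st}=5\lambda$. Against any strategy supported on at most $2^\lambda$ allocations, some admissible policy seizes at least $k/4$ in expectation.*

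Taking $\lambda=\Theta(\log n)$ gives a loss factor of $\Omega(\sqrt n/\log n)$ for all strategies of polynomial support. This includes the linear-support equilibria of McCann and Dahan. We therefore describe strategies by sampling procedures.

We first replace each location $\ell$ by $f(\{\ell\})$ *slots*. A slot $e$ inherits $\nu_e$ and $\zeta_e$ from its location. Call a set of slots *independent* if it has at most $m$ elements and, for each $S\subseteq L$, at most $f(S)$ of them lie at locations in $S$. By the standard reduction of integer polymatroids to matroids (Schrijver 2003, Chapter 44), this defines a loopless matroid $M$ of rank $m$ on the set $U$ of slots. Let $r$ be its rank function. Allocations correspond to placements of the items on a base of $M$, one item per slot.

Fix a strategy $\sigma$. Within each location, put its items in uniformly random distinct slots. The expected damage value at a slot $e$ of location $\ell$ is then $\xi_e=\xi_\ell(\sigma)/f(\{\ell\})$. A set $S\subseteq U$ receives at most $r(S)$ items, so
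$$\xi(S)\le v_1+\dots+v_{r(S)},\qquad \xi(U)=v_1+\dots+v_m. \tag{1}$$

We use two facts about the base polytope $P(M)$, the convex hull of the indicator vectors of the bases.

- It consists of the vectors $x\ge0$ with $x(S)\le r(S)$ for all $S$ and $x(U)=r(U)$ (Edmonds; see Schrijver 2003, Chapter 40).
- A nonempty family of sets of equal size is the family of bases of a matroid if and only if any two adjacent vertices of its convex hull differ by exchanging one element (Gelfand et al. 1987).

Finally, $w\prec v$ means that $w$ and $v$ have the same sum and that, for every $k$, the sum of the $k$ largest entries of $w$ is at most that of $v$.

### 3.2. Robust Strategies and the Value of Adaptivity

A seizure reveals that a slot was occupied, and it reveals which item was there. We control these two leaks separately. We place $m$ *tokens* on a random base, and independently assign the items to the tokens. To make the two steps compatible, we divide the slots into zones within which all tokens carry the same expected value.

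> **Algorithm 1: Computation of Zones and Token Weights**
>
> 1. Set $S_0=\emptyset$ and $i=0$.
> 2. While $S_i\ne U$, increase $i$ by one and do the following.
>    - Let $S_i$ be an inclusion-maximal maximizer of $\dfrac{\xi(S\setminus S_{i-1})}{r(S)-r(S_{i-1})}$ over $S\supsetneq S_{i-1}$, and let $\rho_i$ be the maximum.
>    - Create the zone $Z_i=S_i\setminus S_{i-1}$, with $r_i=r(S_i)-r(S_{i-1})$ tokens of weight $\rho_i$.

Let $M_i$ be the matroid on $Z_i$ with rank function $A\mapsto r(A\cup S_{i-1})-r(S_{i-1})$. Let $w$ be the vector of the $m$ token weights.

**LEMMA 1.** *Algorithm 1 is well defined, and:*

*(i) The union of one base from each $M_i$ is a base of $M$.*

*(ii) For each $i$ there is $x^i\in P(M_i)$ with $\xi_e=\rho_ix^i_e$ for all $e\in Z_i$.*

*(iii) $w\prec v$.*

Next we choose the occupied slots. Let $x$ be a point of a matroid base polytope. Let $G$ be the face containing $x$ in its relative interior, and let $W$ be the linear space parallel to $G$. Draw $y\in W$ with density proportional to $e^{-h(y)}$, where
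$$h(y)=\max_{p\in G}\langle y,p-x\rangle ,$$
and return the vertex of $G$ that attains the maximum. It is unique almost surely. If $G$ is a vertex, return that vertex. Denote the resulting distribution on bases by $\mu_x$. Its probabilities are the Wachspress coordinates of $x$.

The next lemma is Izmestiev's identity specialized to matroids. We include a short proof. We write $B-a+b$ for $(B\setminus\{a\})\cup\{b\}$, and allow $b=a$.

**LEMMA 2.** *Under $\mu_x$, each element $e$ is chosen with probability $x_e$. Moreover, there are weights $F(B,a,b)\ge0$, indexed by the triples for which $a\in B$ and both $B$ and $B-a+b$ are bases, such that*
$$\sum_bF(B,a,b)=\mu_x(B),\qquad \sum_aF(B,a,b)=\mu_x(B)\,x_b,\qquad F(B,a,b)=F(B-a+b,b,a). \tag{2}$$
*The first identity holds for every $a\in B$, and the second for every element $b$.*

Thus a random token can be moved reversibly to a slot whose distribution does not depend on the current base. A policy cannot notice the move until it detects the token at one of its two positions. This observation gives the first factor of 2.

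**PROPOSITION 2.** *Consider a matroid of rank $k\ge1$ on a set of slots, and a point $x$ of its base polytope. Place $k$ distinguishable tokens on $B\sim\mu_x$ by a uniformly random bijection. Let the token at each slot $e$ independently draw a detection set from $\nu_e$. For every policy, the number $N$ of tokens seized satisfies*
$$\mathbb E[N]\le2\,\mathbb E\Big[\sum_e x_e\,\zeta_e(\Phi)\Big].$$

It remains to assign the items so that token $s$ carries expected value $w_s$. The danger is that a cheap item may point to a valuable one. Algorithm 2 places the most valuable item in a pool of heavy tokens, and then makes the other tokens of the pool interchangeable. We write $z^+=\max(z,0)$.

> **Algorithm 2: Assignment of Items to Tokens**
>
> Input: values $v_1\ge\dots\ge v_m\ge 0$ and nonnegative token weights $w\prec v$. If $m=0$, stop.
>
> 1. If some token has weight $v_1$, give it item 1, recurse on the other items and tokens, and stop.
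> 2. Otherwise choose $t\in[0,\max_s w_s)$ with $t+\sum_s(w_s-t)^+=v_1$. Let $T=\{s:w_s>t\}$.
> 3. Give item 1 to a token $a\in T$ drawn with probability $p_a=(w_a-t)/(v_1-t)$.
> 4. Replace $T$ by $|T|-1$ auxiliary tokens of weight $t$. Independently of $a$, recursively assign items $2,\dots,m$ to the resulting $m-1$ tokens.
> 5. Transfer the items on the auxiliary tokens to $T\setminus\{a\}$ by a uniformly random bijection.

Let $J(s)$ be the item assigned to token $s$. A *reading rule* looks at entries $J(s)$ one at a time. It uses the entries already read to choose the next token or to stop.

**PROPOSITION 3.** *Algorithm 2 is well defined and uses $O(m^2)$ arithmetic operations and random draws. It satisfies $\mathbb E[v_{J(s)}]=w_s$ for every token $s$. For every reading rule, the set $Q$ of tokens read satisfies*
$$\mathbb E\Big[\sum_{s\in Q}v_{J(s)}\Big]\le2\,\mathbb E[w(Q)].$$

EXAMPLE 2. For $v=(6,3,0)$ and $w=(4,3,2)$, the threshold is $t=3/2$. The item of value 6 goes to the three tokens with probabilities $5/9$, $1/3$ and $1/9$. The other two items fill the remaining tokens in uniformly random order. △

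We now combine the two steps.

> **Algorithm 3: Sampling of the Robust Strategy $\sigma^\dagger$**
>
> 1. Run Algorithm 1 on $\xi$.
> 2. Independently for each zone $i$, draw $B_i\sim\mu_{x^i}$ and place the zone's tokens on $B_i$ by a uniformly random bijection.
> 3. Independently draw $J$ by Algorithm 2. Hide item $J(s)$ at the slot of token $s$.

**THEOREM 1.** *Let $f$ and $v$ be as in Section 2, and let $\sigma$ be any distribution on $\mathcal A_A$. The distribution $\sigma^\dagger$ on $\mathcal A_A$ depends only on $f$, $v$ and $\xi(\sigma)$, and satisfies $\xi_\ell(\sigma^\dagger)=\xi_\ell(\sigma)$ for all $\ell$. For every set of operations, all detection distributions $(\nu_\ell)_{\ell\in L}$, and every policy played against $\sigma^\dagger$,*
$$\mathbb E[Y]\le\kappa\;\mathbb E[u(\Phi,\sigma)] \tag{3}$$
*with $\kappa=4$. The inequality holds with $\kappa=2$ if all damage values are equal. It also holds with $\kappa=2$ for admissible policies in the assignment model.*

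The expectation on the right of (3) is the payoff of an inspector who simulates the policy against an imaginary allocation drawn from $\sigma^\dagger$, and then executes the resulting plan without feedback. This gives our main result.

**THEOREM 2.** *In the model of Section 2, let $\kappa=2$ if each adversary type has equal damage values or if the game is an assignment model. Let $\kappa=4$ otherwise.*

*(i) $V^{\rm seq}\le\kappa V^{\rm inf}$.*

*(ii) If the damage values are known, then*
$$V^{\rm st}\le V^{\rm seq}\le\kappa V^{\rm st}.$$
*Moreover, the adversary has an exact equilibrium strategy of the static game that concedes at most $\kappa V^{\rm st}$ in the sequential game.*

*(iii) Over games with known damage values, the supremum of $V^{\rm seq}/V^{\rm st}$ is 4. Over games with known and equal values it is 2, even if $\gamma=0$. Both suprema are approached with perfect detection and one inspector type.*

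When the damage values are known, the inspector thus needs no new algorithm to obtain a constant fraction of the sequential value. Every static equilibrium schedule secures at least $V^{\rm seq}/\kappa$. The bound holds for each portfolio of resources, so a portfolio that is optimal for static deployment is also within a factor $\kappa$ of optimal for sequential deployment.

**COROLLARY 1.** *In the assignment model with known damage values, the adversary has a static equilibrium strategy that does not depend on the inspector's resources, can be sampled with $O(m^2)$ arithmetic operations and random draws, and concedes at most $2V^{\rm st}$ in the sequential game.*

## 4. Role of the Assumptions

Submodularity enters our construction through the exchange of one token at a time. For identical items in distinct locations, this exchange property is also necessary for the constant 2 in Theorem 1.

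**THEOREM 3.** *Suppose that $m$ items of value 1 must occupy the members of a set in a nonempty family $\mathcal F$ of $m$-element subsets of $L$. For any $\kappa\in[2,8/3)$, the following are equivalent.*

*(a) $\mathcal F$ is the family of bases of a matroid.*

*(b) For every hiding strategy $\sigma$ there is a hiding strategy with the same expected damage values against which (3) holds for all operations, detection distributions, and policies.*

Outside our assumptions, no constant bounds the ratio of the game values.

**PROPOSITION 4.** *With known damage values and $\gamma=0$, the ratio $V^{\rm seq}/V^{\rm st}$ is unbounded under either of the following changes to the model.*

*(i) The items have equal values, but allocations must respect two submodular capacity functions simultaneously.*

*(ii) Capacities are additive, but detection may depend on the item, with two classes of items.*

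## 5. Learning the Adversary's Type

When damage values are private, a seizure can also reveal what is being shipped. By Theorem 2(i), this is the only possible source of an unbounded gain from adaptivity in our model. In the assignment model we determine its worst-case order. Let $H_n=\sum_{i=1}^n1/i$.

**THEOREM 4.** *Consider the assignment model with $n\ge2$ locations and arbitrary type distributions.*

*(i) There is a static strategy, independent of the adversary's types and their probabilities, that secures $V^{\rm inf}/H_n$. Consequently,*
$$V^{\rm seq}\le2V^{\rm inf}\le2H_nV^{\rm st}.$$

*(ii) For every $\varepsilon>0$, some instance with $n$ locations satisfies $V^{\rm seq}/V^{\rm st}\ge H_{n-1}-\varepsilon$.*

McCann and Dahan (2025) estimate the value of intelligence about shipments in a case study. Part (i) bounds the value of learning the adversary's type in every instance of their model.

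## 6. Conclusion

Under submodular capacities and detection that is independent across items and blind to their identities, an adversary can remain optimal against static inspections while limiting what seizures reveal. With known damage values, the worst-case gain from adaptivity is exactly 4, and exactly 2 for equal values. Larger gains require learning the adversary's type.

Three questions remain open. First, our example for the constant 4 uses a budget on expected cost. With hard constraints alone and unequal values, we show only that the best constant lies in $[2,4]$. Second, we do not determine the best constant in the assignment model. Third, Proposition 4 excludes a general constant for contraband-specific detection, but structured technologies may still admit one.

## References

Asadpour A, Nazerzadeh H (2016) Maximizing stochastic monotone submodular functions. *Management Science* 62(8):2374–2391.

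Bahamondes B, Dahan M (2024) Hide-and-seek game with capacitated locations and imperfect detection. *Decision Analysis* 21(2):110–124.

Bradac D, Singla S, Zuzic G (2019) (Near) optimal adaptivity gaps for stochastic multi-value probing. arXiv:1902.01461.

Dziubiński M, Roy J (2018) Hide and seek game with multiple resources. *Proc. SAGT*, 82–86.

Fujishige S (1980) Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research* 5(2):186–196.

Gelfand IM, Goresky RM, MacPherson RD, Serganova VV (1987) Combinatorial geometries, convex polyhedra, and Schubert cells. *Advances in Mathematics* 63(3):301–316.

Gupta A, Nagarajan V, Singla S (2016) Algorithms and adaptivity gaps for stochastic probing. *Proc. SODA*.

Gupta A, Nagarajan V, Singla S (2017) Adaptivity gaps for stochastic probing: Submodular and XOS functions. *Proc. SODA*.

Izmestiev I (2010) The Colin de Verdière number and graphs of polytopes. *Israel Journal of Mathematics* 178:427–444.

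Kleiner I (2026) An exact solution of the two-ball multi-look search game with three boxes and heterogeneous costs. arXiv:2608.05406.

Lidbetter T (2013) Search games with multiple hidden objects. *SIAM Journal on Control and Optimization* 51(4):3056–3074.

Lidbetter T (2025) A review of minimum cost box searching games. arXiv:2502.10551.

Lidbetter T, Lin KY (2019) Searching for multiple objects in multiple locations. *European Journal of Operational Research* 278(2):709–720.

Marshall AW, Olkin I, Arnold BC (2011) *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. (Springer).

McCann B, Dahan M (2025) Inspection games with incomplete information and heterogeneous resources. Preprint, Optimization Online.

Schrijver A (2003) *Combinatorial Optimization: Polyhedra and Efficiency* (Springer).

Stein C (1986) *Approximate Computation of Expectations* (Institute of Mathematical Statistics).

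Warren J (1996) Barycentric coordinates for convex polytopes. *Advances in Computational Mathematics* 6:97–108.

Winter M (2024) Rigidity, tensegrity and reconstruction of polytopes under metric constraints. arXiv:2302.14194.

Xu H, Jiang AX, Sinha A, Rabinovich Z, Dughmi S, Tambe M (2015) Security games with information leakage: Modeling and computation. arXiv:1504.06058.

Xu H, Tambe M, Dughmi S, Noronha VL (2017) Mitigating the curse of correlation in security games by entropy maximization. arXiv:1703.03912.

## Proofs of Statements

In the proofs of Propositions 2 and 3 and of Theorem 1, we condition on the private randomness of the policy or reading rule and treat it as deterministic.

**Proof of Proposition 1.** Let $q=5k\lambda\le n$. Uniform play by either player makes the static payoff equal to $qk/n=5\lambda$, so this is $V^{\rm st}$.

Fix a strategy supported on at most $2^\lambda$ allocations. Each of them determines the set of $k$ locations holding valuable items. Call such a set a *candidate* while it is consistent with the observations. The true set is always a candidate.

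First ignore the limit $q$, and repeat the following perfect inspection until $k/2$ valuable items have been found.

- If some uninspected location belongs to at least half of the candidates, inspect it. Call this a *greedy* step.
- Otherwise inspect a uniformly random uninspected location. Call this a *random* step.

A step *succeeds* if it finds a valuable item. A failed greedy step and a successful random step each eliminate at least half of the candidates. Their respective numbers $X_1$ and $X_2$ therefore satisfy $X_1+X_2\le\lambda$. There are at most $k/2$ successful greedy steps.

Given the true set and the past, a random step succeeds with probability at least $(k/2)/n=1/(2k)$. Hence the expected number of random steps is at most $2k\,\mathbb E[X_2]$. The expected total number of steps is at most
$$k/2+\mathbb E[X_1]+2k\,\mathbb E[X_2]\le k/2+2k\lambda\le q/2 .$$
By Markov's inequality, the procedure ends within $q$ steps with probability at least $1/2$. Truncate it after $q$ steps and complete the assignment arbitrarily. The resulting policy is admissible and seizes at least $k/4$ in expectation. □

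**Proof of Lemma 1.** The set $S_0$ is closed because $M$ has no loops. If $S_{i-1}$ is closed, all denominators in iteration $i$ are positive. Taking the closure of a set preserves its rank and does not decrease $\xi$, so the maximal maximizer $S_i$ is closed too. Thus the algorithm is well defined, and $\sum_ir_i=m$.

(i) Let $B_i$ be a base of $M_i$ for each $i$. By induction, $B_1\cup\dots\cup B_i$ spans $S_i$ and has $r(S_i)$ elements. The full union is therefore a base of $M$.

(ii) By the choice of $\rho_i$, every $A\subseteq Z_i$ satisfies
$$\xi(A)\le\rho_i\big(r(A\cup S_{i-1})-r(S_{i-1})\big),$$
with equality for $A=Z_i$. If $\rho_i>0$, the restriction of $\xi/\rho_i$ to $Z_i$ thus lies in $P(M_i)$. If $\rho_i=0$, then $\xi$ vanishes on $Z_i$ and any point of $P(M_i)$ will do.

(iii) We have $\rho_{i+1}<\rho_i$. Otherwise $S_{i+1}$ would have ratio at least $\rho_i$ in iteration $i$, contradicting the choice of $S_i$. Hence the sum of the $k$ largest token weights equals $\xi(S_i)$ at $k=r(S_i)$, and is affine in $k$ between consecutive such points. By (1), it is at most $v_1+\dots+v_k$ at these points, with equality at $k=m$. Since $k\mapsto v_1+\dots+v_k$ is concave, the inequality holds for every $k$. □

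**Proof of Lemma 2.** If $G$ is a single vertex $B$, take $F(B,a,a)=1$ for $a\in B$ and let all other weights be zero. Assume now that $\dim G\ge1$.

Because $x$ is in the relative interior of $G$, there is $\epsilon>0$ with $h(y)\ge\epsilon\|y\|$ on $W$. Hence $\Lambda=\int_We^{-h}$ is finite. For a vertex $p$ of $G$, let
$$N_p=\{y\in W:\langle y,q-p\rangle\le0\text{ for all vertices }q\text{ of }G\}$$
be its normal cone. Then $\mu_x(p)=\Lambda^{-1}\int_{N_p}e^{-h}$. The facets of $N_p$ are the sets $N_p\cap N_q$ with $q$ adjacent to $p$. The outer unit normal of such a facet is $(q-p)/\|q-p\|$. For adjacent vertices define
$$\eta(p,q)=\eta(q,p)=\frac1{\Lambda\|q-p\|}\int_{N_p\cap N_q}e^{-h}\,dS ,$$
where $dS$ is surface measure, or counting measure if $\dim G=1$. Set $\eta=0$ for all other pairs of bases.

In the interior of $N_p$ we have $\nabla e^{-h}=(x-p)e^{-h}$. Apply the divergence theorem to the intersection of $N_p$ with a ball centered at the origin, and let the radius tend to infinity. The spherical boundary term vanishes by exponential decay. We obtain
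$$\mu_x(p)(x-p)=\sum_q\eta(p,q)(q-p). \tag{4}$$
This holds trivially for bases outside $G$. Summing (4) over $p$ and using the symmetry of $\eta$ gives $\sum_p\mu_x(p)\,p=x$, which proves the claim about inclusion probabilities.

Adjacent bases differ by one exchange. Set $F(B,a,b)=\eta(B,B-a+b)$ for $b\notin B$, and $F(B,a,a)=\mu_x(B)x_a$. The third identity in (2) is immediate. Coordinate $a\in B$ of (4) gives
$$\sum_{b\notin B}F(B,a,b)=\mu_x(B)(1-x_a),$$
which yields the first identity. Coordinate $b\notin B$ of (4) is the second identity. For $b\in B$, the only triple in the second sum has $a=b$, and the identity holds by definition. □

**Proof of Proposition 2.** A *configuration* specifies the slot and the detection set of each token. Let $\Phi(C)$ be the plan executed on configuration $C$.

Draw $(B,a,b)$ with probability $F(B,a,b)/k$. By (2), this is a probability distribution and $B\sim\mu_x$. Place the tokens on $B$ uniformly at random and draw their detection sets $(\omega_e)_{e\in B}$. This gives a configuration $C$ with the distribution in the statement. Also draw a fresh set $\omega'\sim\nu_b$. Let $C'$ be obtained from $C$ by moving the token at $a$ to $b$ and replacing its detection set by $\omega'$.

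The probability of an outcome $(C,a,b,\omega')$ is
$$\frac{F(B,a,b)}{k\cdot k!}\;\nu_b(\omega')\prod_{e\in B}\nu_e(\omega_e).$$
By the third identity in (2), the involution $(C,a,b,\omega')\mapsto(C',b,a,\omega_a)$ preserves this probability.

By the first two identities in (2), given $C$ the slot $a$ is uniform on $B$, and given $C$ the slot $b$ has distribution $x/k$. Therefore
$$\mathbb E[N]=k\,\mathbb P(\Phi(C)\text{ meets }\omega_a), \tag{5}$$
$$\mathbb E\Big[\sum_ex_e\zeta_e(\Phi)\Big]=k\,\mathbb P(\Phi(C)\text{ meets }\omega')=k\,\mathbb P(\Phi(C')\text{ meets }\omega_a), \tag{6}$$
where the last equality uses the involution.

Suppose that $\Phi(C)$ meets $\omega_a$, and let $o$ be its first operation in $\omega_a\cup\omega'$. The operations before $o$ produce the same observations on $C$ and on $C'$. So $o$ is performed in both runs. If $o\in\omega'$, then $\Phi(C)$ meets $\omega'$. If $o\in\omega_a$, then $\Phi(C')$ meets $\omega_a$. The event in (5) is thus contained in the union of the two events in (6), and the result follows. □

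**Proof of Proposition 3.** We use induction on $m$, the case $m=0$ being trivial. If some token has weight $v_1$, deleting it and item 1 preserves majorization. That token always carries a value equal to its weight, so the claims about expectations follow from the inductive hypothesis. Assume now that $\max_sw_s<v_1$.

*Validity.* The continuous function $t\mapsto t+\sum_s(w_s-t)^+$ is at least $v_1$ at $t=0$ and is less than $v_1$ at $t=\max_sw_s$. So the threshold $t$ exists, $t<v_1$, and
$$w(T)=v_1+(|T|-1)t. \tag{7}$$
In particular $|T|\ge2$ and $\sum_{a\in T}p_a=1$.

Let $w'$ be the weight vector in the recursive call. Its largest entries are the $|T|-1$ copies of $t$. For $k\ge|T|-1$, equation (7) shows that the sum of the $k$ largest entries of $w'$ is the sum of the $k+1$ largest entries of $w$, minus $v_1$. This is at most $v_2+\dots+v_{k+1}$, with equality at $k=m-1$.

The case $k=|T|-1$ shows that $t$ is at most the average of $v_2,\dots,v_{|T|}$. Since the values are nonincreasing, $kt\le v_2+\dots+v_{k+1}$ for all smaller $k$ as well. Hence $w'\prec(v_2,\dots,v_m)$. The weights remain sorted after one initial sort, so each level of the recursion takes $O(m)$ operations and draws.

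*Expected values.* A token $s\notin T$ has expected value $w_s$ by induction. Each auxiliary token has expected value $t$, so a token $s\in T$ has expected value $p_sv_1+(1-p_s)t=w_s$.

*Reading rules.* Let $J'$ be the recursive assignment. Encode steps 3 and 5 by a bijection $g$ from $T$ to the set consisting of the auxiliary tokens and a symbol $*$, with $g(a)=*$. Then $g$ is independent of $J'$, has probability $p_a/(|T|-1)!$, and determines $J$ together with $J'$.

First fix $g$. Reading a token $s\ne a$ amounts to reading one entry of $J'$, whose weight is $\min(w_s,t)$. Reading $a$ returns a known answer. The rule is thus a reading rule for $J'$. Applying the inductive hypothesis and averaging over $g$ gives
$$\mathbb E\Big[\sum_{s\in Q\setminus\{a\}}v_{J(s)}\Big]\le2\,\mathbb E\Big[\sum_{s\in Q\setminus\{a\}}\min(w_s,t)\Big]. \tag{8}$$

Next fix $J'$ instead, and write $Q(g)$ for the set read. Draw $b\in T$ independently with distribution $p$. Let $g'$ be $g$ with its values at $a$ and $b$ exchanged. The involution $(g,b)\mapsto(g',a)$ preserves the probability $p_ap_b/(|T|-1)!$.

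The assignments given by $g$ and $g'$ agree outside $\{a,b\}$. Suppose that $a\in Q(g)$. The first token of $\{a,b\}$ read in that run is read in both runs, so $b\in Q(g)$ or $a\in Q(g')$. These two events have the same probability. Averaging over $J'$, we obtain
$$\mathbb P(a\in Q)\le2\,\mathbb P(b\in Q)=\frac{2}{v_1-t}\,\mathbb E\Big[\sum_{s\in Q}(w_s-t)^+\Big].$$
Writing $v_1=t+(v_1-t)$ and using $t\ge0$ gives
$$v_1\,\mathbb P(a\in Q)\le2t\,\mathbb P(a\in Q)+2\,\mathbb E\Big[\sum_{s\in Q}(w_s-t)^+\Big]. \tag{9}$$
Add (8) and (9). Since $\min(w_a,t)=t$ and $\min(w_s,t)+(w_s-t)^+=w_s$, the right-hand sides sum to $2\,\mathbb E[w(Q)]$. □

**Proof of Theorem 1.** By Lemma 1(i), Algorithm 3 returns an allocation in $\mathcal A_A$. By Lemma 2, a slot $e\in Z_i$ is occupied with probability $x^i_e$. By Proposition 3 and the independence of $J$, it then carries expected value $\rho_i$. Its expected damage value is therefore $\rho_ix_e^i=\xi_e$. Summing over the slots of each location gives $\xi_\ell(\sigma^\dagger)=\xi_\ell(\sigma)$.

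Detection distributions do not depend on the item. We may therefore attach the detection sets to the placed tokens, independently of $J$. Let $N_i$ be the number of tokens seized in zone $i$.

*Step 1.* Condition on the slots and detection sets of all tokens. The tokens seized by any sequence of operations are now known, and the policy's observations are determined by reading $J$ at those tokens. The policy thus induces a reading rule whose set $Q$ is the set of seized tokens. Proposition 3 gives
$$\mathbb E[Y]\le2\sum_i\rho_i\,\mathbb E[N_i]. \tag{10}$$

*Step 2.* Fix a zone $i$. Condition instead on $J$ and on the slots and detection sets of the tokens in all other zones. Observations from those zones are now determined by the operations performed. The distribution of the configuration in zone $i$ is unchanged. The policy thus induces a policy for zone $i$ alone that executes the same plan. Proposition 2 gives
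$$\rho_i\,\mathbb E[N_i]\le2\,\mathbb E\Big[\sum_{e\in Z_i}\xi_e\,\zeta_e(\Phi)\Big]. \tag{11}$$
Summing (11) over $i$ and using (10) proves (3) with $\kappa=4$.

*Equal values.* Here $w\prec v$ forces every token weight to equal the common value. Thus $Y=\sum_i\rho_iN_i$, and (11) alone gives $\kappa=2$.

*Assignment model.* Every slot is occupied, so $\xi_e=\rho_i$ for $e\in Z_i$. An admissible policy performs exactly one operation at the location of $e$. It chooses this operation using observations that do not depend on the detection set at $e$. The token at $e$ is therefore seized with probability $\mathbb E[\zeta_e(\Phi)]$. Hence $\sum_i\rho_i\mathbb E[N_i]=\mathbb E[u(\Phi,\sigma)]$, and (10) gives $\kappa=2$. □

**Proof of Theorem 2.** (i) For each adversary type $\theta_A$, let $V(\theta_A)$ be the static value when this type is announced, and let $\sigma_{\theta_A}$ be an optimal strategy in that game. Then $V^{\rm inf}=\mathbb E[V(\theta_A)]$. Let type $\theta_A$ play $\sigma_{\theta_A}^\dagger$, which does not depend on $\theta_I$.

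Fix $\theta_A$ and an admissible policy for each inspector type. For each $\theta_I$, the distribution of $\Phi$ against $\sigma^\dagger_{\theta_A}$ is supported on feasible plans and meets the budget. It is therefore a static strategy for that inspector type. By the optimality of $\sigma_{\theta_A}$, the average of $\mathbb E[u(\Phi,\sigma_{\theta_A})]$ over $\theta_I$ is at most $V(\theta_A)$. By (3), type $\theta_A$ concedes at most $\kappa V(\theta_A)$. Averaging over $\theta_A$ proves (i).

(ii) With one adversary type, $V^{\rm inf}=V^{\rm st}$. The strategy used in (i) has the same expected damage values as an optimal static strategy, so it is itself optimal in the static game.

(iii) Consider $m$ vessels with $K$ containers each. The locations are the containers, and $f(S)$ is the number of vessels that meet $S$. Thus every vessel carries exactly one item. An operation opens one container and detects perfectly.

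To *search* a vessel means to open its containers in uniformly random order until its item is found. Whatever the allocation, the number of operations used is uniform on $[K]$, independently across vessels.

For the constant 4, take $m=K$ and values $(1,K^{-2},\dots,K^{-2})$. Allow all plans, let $\gamma$ count operations, and set $\hat\gamma=(K+1)^2/4$. Search the vessels in uniformly random order until item 1 is found. The expected number of vessels searched is $(K+1)/2$, and each search takes $(K+1)/2$ operations in expectation. The policy is admissible, so $V^{\rm seq}\ge1$. A uniformly random allocation puts expected value at most $(1+1/K)/K^2$ in each container. Hence
$$V^{\rm st}\le\frac{(K+1)^2}{4}\cdot\frac{1+1/K}{K^2},$$
and this bound tends to $1/4$ as $K\to\infty$.

For the constant 2, take unit values, odd $K$, and $\gamma=0$. Allow the plans with at most $q=m(K+1)/2$ operations. A uniformly random allocation shows that $V^{\rm st}\le q/K$. Now search the vessels in order until the limit is reached or all are searched. For fixed $K$ and $\varepsilon>0$, the law of large numbers shows that at least $\lfloor(1-\varepsilon)m\rfloor$ searches are completed with probability tending to one as $m\to\infty$. Thus $V^{\rm seq}/m\to1$, and
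$$\liminf_{m\to\infty}\frac{V^{\rm seq}}{V^{\rm st}}\ge\frac{2K}{K+1}.$$
Letting $K\to\infty$ completes the proof. □

**Proof of Corollary 1.** McCann and Dahan (2025, Algorithm 1, Theorem 1 and Corollary 1) compute equilibrium expected damage values from the capacities and the adversary's values alone. For one adversary type this takes $O(nm)$ operations, and $n\le m$.

Apply Theorem 1 to these values. The only base is $U$, so we may identify tokens with slots and give each slot of $\ell$ the weight $\xi_\ell/c_\ell$. The zones are the classes of slots of equal weight. Algorithm 3 then reduces to Algorithm 2 and a uniform shuffle within each zone. The guarantee follows as in Theorem 2(ii). □

**Proof of Theorem 3.** If (a) holds, apply Theorem 1 with $f$ equal to the rank function to obtain (b).

Suppose that (a) fails. By the theorem of Gelfand et al. (1987), the convex hull of $\mathcal F$ has adjacent vertices $B$ and $B'$ with $k=|B\setminus B'|\ge2$. Let $\sigma$ choose each with probability $1/2$. Its vector of expected damage values is the midpoint of an edge. Every strategy with this vector must therefore occupy $B$ and $B'$ with probability $1/2$ each.

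Give each location $K$ operations of its own, and let an item's detection set consist of one of them, chosen uniformly. To search a location, perform its operations in order until an item is found or none remains. For a searched location $\ell$, the conditional expectation of $\zeta_\ell(\Phi)$ given the allocation is $\alpha=(K+1)/(2K)$ if $\ell$ is occupied, and 1 otherwise.

Search a fixed location of $B\setminus B'$. If it is occupied, search the rest of $B\setminus B'$. Otherwise search $B'\setminus B$. Then $Y=k$. All searched locations have $\xi_\ell=1/2$, so
$$\mathbb E[u(\Phi,\sigma)]=\frac12\Big(\frac{k\alpha}{2}+\frac{1+k\alpha}{2}\Big),$$
which tends to $(k+1)/4$ as $K\to\infty$. Thus (3) requires $\kappa\ge4k/(k+1)\ge8/3$, and (b) fails. □

**Proof of Proposition 4.** (i) Join two vertices by $K\ge2$ internally disjoint paths, each with $2K-1$ edges numbered consecutively. The resulting graph is bipartite. Let its edges be the locations, let $m$ be half its number of vertices, and give all items value 1. For each side of the bipartition, define the capacity of a set of edges as the number of its endpoints on that side. Both functions are submodular, and allocations respecting both occupy perfect matchings.

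There are exactly $K$ perfect matchings. Each uses the $K$ odd-numbered edges of one path and the even-numbered edges of all other paths. Let the inspector open at most $2K$ odd-numbered edges, with perfect detection. A uniformly random matching shows that $V^{\rm st}\le2$. A policy can open the first edge of every path, and then the remaining odd-numbered edges of the path on which it found an item. Hence $V^{\rm seq}\ge K$.

(ii) Take $K$ unit-capacity locations and $K$ items of values $(1,K^{-2},\dots,K^{-2})$. One technology detects exactly the cheap items and may be used at every location. A second detects exactly item 1 and may be used once. A uniformly random allocation shows that $V^{\rm st}\le2/K$. A policy can use the first technology everywhere, and then use the second at the only location where nothing was found. Hence $V^{\rm seq}\ge1$. □

**Proof of Theorem 4.** (i) Let $\bar d_i=\mathbb E[d_i^{\theta_I}]$ and $z_\ell=(\bar d_1+\dots+\bar d_\ell)/\ell$. Both sequences are nonincreasing.

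McCann and Dahan (2025, Proposition 2 and Theorem 1) prove that the static assignment game has an optimal inspection strategy of the following form. The set $[n]$ is partitioned into intervals, and the detection probability of each location, averaged over inspector types, is the average of $\bar d$ over its interval. If $\ell$ lies in the interval $\{a,\dots,b\}$, this average is at most the average over $\{a,\dots,\ell\}$, which is at most $z_\ell$.

Apply this to the game in which $\theta_A$ is announced, whose value is $V(\theta_A)$. Every allocation $\psi$ then satisfies
$$\sum_jv_j^{\theta_A}z_{\psi(j)}\ge V(\theta_A). \tag{12}$$

For each $k$ we have $\sum_{\ell\le k}z_\ell\le H_n\sum_{i\le k}\bar d_i$. Thus $z/H_n$ is weakly majorized by $\bar d$. A vector weakly majorized by $\bar d$ is coordinatewise at most some convex combination of the permutations of $\bar d$ (Marshall et al. 2011, Chapters 2 and 5). Let every inspector type assign its sorted resources according to this distribution on permutations. The strategy uses no information about the adversary's types, and it detects at each $\ell$ with probability at least $z_\ell/H_n$. By (12), it secures $V^{\rm inf}/H_n$. The remaining inequality is Theorem 2(i).

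(ii) Let $R\ge2$ be an integer. Take capacities $c_\ell=R^{\,n+2-\ell}$ and one inspector type with rates $(1,1/R,0,\dots,0)$. The adversary's type $i$ is uniform on $[n-1]$. Type $i$ has $\sum_{\ell\ge i}c_\ell$ *main* items of value $1/c_i$. Its other items have value $i/(Rnm)$ each, so their total value is at most $1/R$. Since $i/(Rnm)<1/c_1$, the value of any single item identifies the type.

Suppose that type $i$ fills locations $i,\dots,n$ with its main items. The expected damage value at any location $\ell$ is then at most
$$\frac1{n-1}\sum_{i\le\ell}R^{\,i-\ell}+\frac1R\le\frac{R}{(n-1)(R-1)}+\frac1R .$$
The rates sum to $1+1/R$, so $\limsup_{R\to\infty}V^{\rm st}\le1/(n-1)$.

A sequential inspector first uses the resource of rate $1/R$ at location $n$, which always holds $R^2$ items. With probability at least $1-e^{-R}$, this seizes an item and reveals $i$. The inspector then sends the perfect resource to a uniformly random location in $[i]$. In either case the assignment is completed arbitrarily.

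The locations in $[i]$ must hold at least $c_i$ main items, whose total value is at least 1. So the perfect resource seizes at least $1/i$ in expectation once $i$ is known. Therefore
$$V^{\rm seq}\ge(1-e^{-R})\,\frac{H_{n-1}}{n-1}.$$
Letting $R\to\infty$ proves the claim. □
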